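# Preference-Order-Preserving Task Embeddings Are Successor Features: Existence and Optimal Dimension under Varying Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many dimensions a task embedding needs to rank policies correctly across reinforcement learning tasks with different dynamics. Such embeddings drive few-shot adaptation from human feedback, and they are only asked to reproduce the order of the returns. We prove that they must also encode the values. Averaging any $d$-dimensional order-preserving encoder over small perturbations of two or more reserved actions gives $d$ features that linearly predict the returns of every task. For finite MDPs, we show that an exact finite-dimensional embedding of stochastic policies exists if and only if the polynomials $\pi\mapsto\det(I-\gamma P_\pi)$ form a finite set up to scale. This already fails for two states, two actions and one unknown slip probability. Finally, for almost every affine family of dynamics with $p\le|\mathcal S|(|\mathcal A|-3)$ parameters, the optimal dimension at tolerance $\epsilon$ is $\Theta(\log^p(1/\epsilon))$, and the smallest misranking probability in dimension $d$ is $\exp(-\Theta(d^{1/p}))$.

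## 1. Introduction

Reinforcement learning (RL) from human feedback replaces a designed reward with comparisons of behaviors (Christiano et al., 2017). Comparisons are expensive, so meta-RL methods pre-train on related tasks and then adapt to a new user with a few queries (Ren et al., 2022; Hejna & Sadigh, 2023).

POEM (Xu & Zhu, 2025) bases this adaptation on a *preference-order-preserving embedding*. Tasks and policies are mapped to vectors, and each task should prefer the policy with the larger inner product. A comparison then confines the new task to a half-space. The convergence guarantee of POEM assumes that such an embedding has been learned, and Theorem 1 of that paper asserts that one exists for every task space.

However, the proof of that theorem pairs the reward of one task with an occupancy measure computed under the dynamics of another. It is valid when the tasks share their dynamics, and it then gives successor features (Dayan, 1993; Barreto et al., 2017). Varying dynamics, which are part of POEM's problem statement and experiments, are not covered. One might hope that preserving order remains cheap in this case, because each task may distort its returns by its own increasing function. The same freedom prevents lower bounds for value prediction from applying to order-preserving embeddings.

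**Main contribution.** We determine when these embeddings exist and how large they must be.

- **Representation.** An order-preserving embedding can be converted into a value-preserving one of the same dimension (Theorem 1). The result holds for arbitrary state spaces and dynamics. It assumes no continuity, norm bound or margin for the encoders.
- **Existence.** For finite MDPs, we give a necessary and sufficient condition for an exact embedding (Theorem 2). The existence claim of Xu & Zhu (2025) does not extend to varying dynamics.
- **Dimension.** For almost every fixed affine family of dynamics, we give matching upper and lower bounds, both in the worst case over tasks (Theorem 3) and under a task distribution (Theorem 4).

*Table 1. Order-preserving embeddings in finite MDPs. The last row is subject to the conditions in Section 6.*

| Dynamics | Exact embedding | Dimension at tolerance $\epsilon$ | Best misranking probability |
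|---|---|---|---|
| One kernel (Xu & Zhu, 2025) | Yes | $O(1)$ | $0$ for large $d$ |
| Finitely many determinants | Yes | $O(1)$ | $0$ for large $d$ |
| Generic, $p$ parameters | No | $\Theta(\log^p(1/\epsilon))$ | $\exp(-\Theta(d^{1/p}))$ |

**Related works.** Appendix A discusses earlier results and the origins of the proof techniques.

## 2. Problem Statement

**MDP and task space.** Fix a state space $\mathcal S$, an action space $\mathcal A$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A task $\mathcal T=(P,r)$ consists of a transition kernel and a reward with $|r|\le1$. The normalized return of a stationary policy $\pi$ is
$$J_{\mathcal T}(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t).$$
Given a set $\mathcal P$ of kernels, the task space $\Gamma$ contains all tasks with $P\in\mathcal P$.

**Order-preserving embedding.** Xu & Zhu (2025) ask for encoders $f_r,f_\pi:\Gamma\to\mathbb R^d$ such that all triples of tasks satisfy
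$$\langle f_r(\mathcal T_0),f_\pi(\mathcal T_1)\rangle\ge\langle f_r(\mathcal T_0),f_\pi(\mathcal T_2)\rangle\iff J_{\mathcal T_0}(\pi^*_{\mathcal T_1})\ge J_{\mathcal T_0}(\pi^*_{\mathcal T_2}),\tag{1}$$
where $\pi^*_{\mathcal T}$ is the task-specific optimal policy. We let both encoders see the entire task, and we allow a tolerance.

**Definition 1.** Let $\Pi$ be a set of policies. Maps $f:\Gamma\to\mathbb R^d$ and $g:\Pi\to\mathbb R^d$ are *$\epsilon$-order-preserving* on $\Pi$ if, for all $\mathcal T\in\Gamma$ and $\pi,\pi'\in\Pi$,
$$J_{\mathcal T}(\pi)>J_{\mathcal T}(\pi')+\epsilon\ \Longrightarrow\ \langle f(\mathcal T),g(\pi)\rangle>\langle f(\mathcal T),g(\pi')\rangle.$$
The least such $d\ge1$ is denoted by $d_{\rm ord}(\Pi,\epsilon)$.

Encoders satisfying (1) give a $0$-order-preserving embedding of the optimal policies. Cosine similarity and Euclidean distance reduce to Definition 1 with at most one extra coordinate.

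**Value-preserving embedding.** The next definition asks for successor features that are shared by all kernels in $\mathcal P$.

**Definition 2.** A map $g:\Pi\to\mathbb R^d$ is *$\delta$-value-preserving* on $\Pi$ if every task $\mathcal T$ has $b_{\mathcal T}\in\mathbb R$ and $w_{\mathcal T}\in\mathbb R^d$ with
$$|J_{\mathcal T}(\pi)-b_{\mathcal T}-\langle w_{\mathcal T},g(\pi)\rangle|\le\delta\quad\text{for all }\pi\in\Pi.$$
The least such $d\ge1$ is denoted by $d_{\rm val}(\Pi,\delta)$.

Clearly $d_{\rm ord}(\Pi,2\delta)\le d_{\rm val}(\Pi,\delta)$. For arbitrary tables of returns there is no converse. The $N\times N$ identity table is ordered correctly by $N$ points on a circle, while its exact values need dimension $N-1$.

## 3. Method Overview

The analysis has two modules: **(i) recovering values from orders** and **(ii) counting the dimensions needed for values**.

In module (i), the score $\langle f(\mathcal T),g(\pi)\rangle$ is approximately an unknown increasing function of $J_{\mathcal T}(\pi)$, which we call the *link* of the task. Links can be arbitrarily irregular. However, the scores of any $d+1$ tasks are linearly dependent. For suitably chosen tasks, this forces at least one link to be regular enough to invert.

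In module (ii), the return in a finite MDP is a rational function of the policy with denominator $\det(I-\gamma P_\pi)$. Changing the reward changes only the numerator, while changing the dynamics can move the poles. A finite-dimensional space of rational functions cannot contain infinitely many different polar hypersurfaces. A quantitative form of this fact gives the rates.

## 4. From Preference Order to Value

The conversion rests on two insights.

**Insight 1.** If a policy has expected reward $t$ in every state, its return is $t$ under every kernel. Rewards on actions therefore provide a measuring scale that does not depend on the dynamics.

**Insight 2.** With at least two such rewards, the scale can be turned in many directions. If the links in $d+1$ directions all increased mainly at the ends of the scale, a $(d+1)\times(d+1)$ matrix of score differences would be diagonally dominant. That is impossible in dimension $d$.

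The following assumption provides the scale. Here $\Pi_0$ is the set of policies whose values we want.

**Assumption 1.** There are $n\ge2$, $\kappa\ge1$, $\tau_0>0$ and $\psi:\mathcal S\times\mathcal A\to\mathbb R^n$ with $\|\psi\|\le1$ such that the following holds. For each $\pi\in\Pi_0$ and each $t\in\mathbb R^n$ with $\|t\|\le\tau_0$, there is $\pi_t\in\Pi$ with
$$\mathbb E_{a\sim\pi_t(\cdot|s)}\psi(s,a)=t,\qquad\|\pi_t(\cdot|s)-\pi(\cdot|s)\|_1\le\kappa\|t\|\qquad\text{for all }s.$$

The assumption does not involve the dynamics. For example, suppose that each state has $n$ *reserved actions* $a_i(s)$ whose probabilities $c_i(s)$ are the same for all $\pi\in\Pi_0$, with $c_i(s)\ge\beta$ and $1-\sum_ic_i(s)\ge\beta$. Put $\psi_i(s,a)=(\mathbb I[a=a_i(s)]-c_i(s))/2$. Let $\pi_t$ play $a_i(s)$ with probability $c_i(s)+2t_i$, and rescale the other probabilities. Then Assumption 1 holds with $\kappa=4\sqrt n$ and any $\tau_0\le\beta/(2\sqrt n)$ for which these policies lie in $\Pi$.

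**Theorem 1.** *Suppose Assumption 1 holds, and let $(f,g)$ be a $d$-dimensional $\epsilon$-order-preserving embedding on $\Pi$. Define*
$$\Lambda=64\,\big(n+\lceil\log(d+1)\rceil\big)\,(d+1)^{2/(n-1)}.$$
*Let $0<\delta\le\min\{1,32H\kappa\tau_0\}$ satisfy $\epsilon\le\delta^3/(2^{15}H\kappa\Lambda)$. Then there is a finitely supported distribution of $t$, which does not depend on the tasks or the encoders, such that*
$$\hat g(\pi)=\mathbb E_t\,g(\pi_t)$$
*is $\delta$-value-preserving on $\Pi_0$. In particular, $d_{\rm val}(\Pi_0,\delta)\le d$.*

Appendix B.1 gives the proof. The conversion does not increase the dimension. With about $\log_2d$ reserved actions, the value error is $O\big((H\epsilon)^{1/3}\sqrt{\log(d+1)}\big)$, so the theorem remains informative for exponentially large $d$. It turns any lower bound for value prediction on $\Pi_0$ into a lower bound for ranking on $\Pi$.

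## 5. Existence of Exact Embedding

From now on, $S=|\mathcal S|\ge2$ and $A=|\mathcal A|\ge2$ are finite, and $\rho$ has full support. We regard policies as points of $\mathbb R^{S(A-1)}$, and $\Pi$ is any set of policies with nonempty interior. This includes the set of entropy-regularized optimal policies (Lemma 3), which POEM targets by training with soft actor-critic (Haarnoja et al., 2018).

Let $P_\pi$ be the state transition matrix under $\pi$, and let $\pi^u$ be the uniform policy. Define
$$D_P(\pi)=\det(I-\gamma P_\pi),\qquad\bar D_P=D_P/D_P(\pi^u).$$
These polynomials are positive on all policies. Since $-\log D_P(\pi)=\sum_{j\ge1}\gamma^j\operatorname{tr}(P_\pi^j)/j$, they record the weights of the closed loops of the MDP.

**Theorem 2.** *For any set $\mathcal P$ of kernels, the following are equivalent.*

*(a) $d_{\rm ord}(\Pi,0)<\infty$.*

*(b) The set of polynomials $\{\bar D_P:P\in\mathcal P\}$ is finite.*

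*(c) $d_{\rm val}(\Pi,0)<\infty$.*

Appendix B.2 gives the proof, which needs no reserved actions.

For example, take two states and two actions. One action stays, and the other switches state with probability $\theta$. If $x_s$ is the probability of the second action in state $s$, then
$$D_\theta(\pi)=(1-\gamma)\big(1-\gamma+\gamma\theta(x_1+x_2)\big).$$
No two of these polynomials are proportional. So if $\theta$ takes infinitely many values, (1) fails in every finite dimension for entropy-regularized optimal policies.

Regularization is not the cause. Give the same system a continuous action $a\in[0,1]$ with switching probability $\theta a$. Each deterministic policy $(x_1,x_2)$ is uniquely optimal for the reward $-(a-x_s)^2$, and rewards affine in $a$ reproduce the returns of the example. Hence (1) also fails for unique, unregularized optimal policies.

## 6. Dimension of Approximate Embedding

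In Sections 6.1 and 6.2, let $A\ge4$ and $\mathcal P=\{P_\theta:\theta\in[0,1]^p\}$, with $P_\theta$ polynomial in $\theta$. Constants $c,C>0$ may depend on this family, on $\gamma$, $\rho$ and $\Pi$, and on the task distribution and temperature below. They do not depend on $\epsilon$ or $d$.

### 6.1. Worst case over tasks

Two ranks measure how the parameters affect the loops.

Let $m$ be the largest rank of the Jacobian of the map from $\theta$ to the coefficient vector of $\bar D_\theta$.

A *move* is a direction in policy space that shifts probability from one action to another in a single state. A *frame* is a list of moves $e_0,\dots,e_l$, with $l\ge0$, that leaves at least two actions untouched in every state. For a frame, put $\xi=-\partial_{e_0}\log D_\theta(\pi)$. Let $k$ be the largest rank, over all frames, parameters and policies, of
$$\frac{\partial}{\partial\theta}\big(\xi,\ \partial_{e_1}\xi,\ \dots,\ \partial_{e_l}\xi\big).\tag{2}$$

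**Theorem 3.** *(a) For all sufficiently small $\epsilon>0$,*
$$c\log^k(1/\epsilon)\le d_{\rm ord}(\Pi,\epsilon)\le C\log^m(1/\epsilon).$$

*(b) We have $k\le m\le p$, and $k=0$ if and only if $m=0$.*

*(c) If $1\le p\le S(A-3)$, then $k=m=p$ for Lebesgue-almost every affine family $P_\theta=P_0+\sum_i\theta_iB_i$.*

Appendix B.3 gives the proof. The lower bound concerns the given family, with its state space and discount fixed as $\epsilon\to0$. In particular, *every* one-parameter family either has an exact embedding or needs dimension $\Theta(\log(1/\epsilon))$.

### 6.2. Error under a task distribution

A trained encoder can only be expected to satisfy (1) on most triples. Let the task $(\theta,r)$ have a density on $[0,1]^p\times[-1,1]^{SA}$ that lies between two positive constants. Let $\pi^*_{\mathcal T}$ be the entropy-regularized optimal policy at a fixed temperature $\alpha>0$. Define $\mathrm{err}(d)$ as the infimum, over measurable $f_r,f_\pi$ with values in $\mathbb R^d$, of the probability that (1) fails for three independent tasks.

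**Theorem 4.** *If $m\ge1$, then for all $d\ge1$,*
$$\exp(-Cd^{1/k})\le\mathrm{err}(d)\le C\exp(-cd^{1/m}).$$
*For the families in Theorem 3(c), $\mathrm{err}(d)=\exp(-\Theta(d^{1/p}))$ as $d\to\infty$.*

Appendix B.4 gives the proof. The lower bound holds regardless of the encoder architecture and the amount of training data.

### 6.3. Large state spaces and the choice of similarity

In a finite unregularized MDP, one can restrict attention to the finitely many deterministic policies. An exact embedding then exists, but even a coarse one may be exponentially large.

**Proposition 1.** *For every $n\ge1$, there is a set of tasks with $2n+2$ states, two actions, one common reward and $H=2n$, for which every $\frac13$-order-preserving embedding of the optimal policies has $d\ge2^{n/2}-1$.*

This is a direct application of the bound of Forster (2002); see Appendix B.5.

The obstruction in Theorems 2–4 is of a different kind, and a change of similarity removes it. Let $g(\pi)$ list the $A^S$ monomials that have degree at most one in each block $\pi(\cdot|s)$. By Lemma 1, there are maps $f,f'$ with
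$$J_{\mathcal T}(\pi)=\frac{\langle f(\mathcal T),g(\pi)\rangle}{\langle f'(\mathcal T),g(\pi)\rangle}\tag{3}$$
and a positive denominator. So a quotient of two inner products is exact for all finite-MDP task spaces.

After clearing denominators, (3) also shows that the signs of $J_{\mathcal T}(\pi)-J_{\mathcal T}(\pi')$ and of $J_{\mathcal T}(\pi)-b$ are signs of inner products in dimension at most $A^{2S}$. The VC dimension and sign rank of these patterns are therefore bounded, and cannot yield the lower bounds in Theorems 2–4.

## 7. Conclusion

Once small perturbations of reserved actions must be ranked, an inner-product embedding that preserves preferences contains successor features. Its exact existence is decided by the loop determinant, and its optimal dimension generically grows as $\log^p(1/\epsilon)$. The exponent remains open for families with $k<m$ and for MDPs with two or three actions. Theorems 1–4 use variation of the reward, so they do not settle task spaces with a single fixed reward.

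# Appendix

## A. Related works

**From successor features to varying dynamics.** Successor features and forward-backward representations (Touati & Ollivier, 2021) transfer across rewards under one kernel. Zheng et al. (2026) show that exact forward-backward representations need dimension at least $SA$. Bobrin et al. (2025) and Nikulski et al. (2026) extend these methods to changing dynamics. These works represent values or successor measures. The order-only requirement studied here, with its two encoders, is due to Xu & Zhu (2025).

**Dimension of ordinal representations.** For finite tables, $d_{\rm ord}(\Pi,0)$ is essentially the monotone rank, or row-wise order-preserving rank. Lienkaemper (2023) bounds it using VC dimension, sign rank and oriented matroids, and Weller et al. (2025) give bounds for retrieval. Proposition 1 realizes the Hadamard example of this literature in an MDP. Bogomolnaia & Laslier (2007) show that cyclic preference profiles require high Euclidean dimension, and Thorburn et al. (2023) study the resulting error. Our diagonal-dominance step is close in spirit to the cyclic-profile argument. We use it to control a link, which reduces an ordinal lower bound to an approximate-rank bound.

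**Origins of the techniques.** Recovering cardinal information from ordinal information is a classical theme (Debreu, 1960; Kleindessner & von Luxburg, 2014). Those results prescribe the form or the dimension of the representation, whereas our encoder is arbitrary. Pomatto et al. (2020) use independent noise to turn differences in means into stochastic dominance, which is related to our smoothing step. Eliminating ridge functions by directional derivatives is standard (Pinkus, 2015). The rational form of the return is also known (Müller & Montúfar, 2022).

## B. Analysis and Proof

### B.1. Recovering values from orders

*Proof of Theorem 1.* Set
$$q=n+\lceil\log(d+1)\rceil,\qquad\Delta=\tfrac12(d+1)^{-2/(n-1)},$$
$$\tau=\frac{\delta}{64H\kappa},\qquad\eta=\frac{\delta}{8\Lambda},\qquad\zeta=\frac{\eta\delta}{8}.$$
Then $\Lambda=32q/\Delta$, $\zeta\le1/\Lambda\le\Delta/64$, $2\tau\le\tau_0$ and $\epsilon\le\tau\eta\delta/64$.

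**Step 1: Directions and noise.** There are unit vectors $u_0,\dots,u_d\in\mathbb R^n$ with $|\langle u_i,u_j\rangle|\le1-\Delta$ for $i\ne j$. To see this, take a maximal set with $\|u_i\pm u_j\|\ge\varrho$, where $\varrho=\sqrt{2\Delta}$. The caps of chordal radius $\varrho$ around the points $\pm u_i$ cover the sphere. A cap of angular radius $a\le\pi/2$ has normalized area at most $\frac12\sin^{n-1}a$, so each of these caps has area at most $\frac12\varrho^{n-1}$. The set therefore has at least $\varrho^{1-n}=d+1$ elements.

Let $R=1-\Delta/4$, and let $Z\in\mathbb R^n$ have density proportional to $(R^2-\|z\|^2)_+^{q-(n-1)/2}$. For every unit vector $u$, the density of $\langle u,Z\rangle$ is $c_0h$, where $h(x)=(R^2-x^2)_+^q$ and $c_0$ is a normalizing constant. Round $Z$ to a variable $\hat Z$ with finitely many values in the unit ball and $\|\hat Z-Z\|\le\zeta$. The distribution in the theorem is that of $t=\tau\hat Z$.

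**Step 2: Links.** Fix a task $\mathcal T=(P,r)$ and a policy $\pi^\circ\in\Pi_0$. Let
$$v(\pi)=\eta\big(J_{\mathcal T}(\pi)-J_{\mathcal T}(\pi^\circ)\big)\in[-2\eta,2\eta].$$
Let $\mathcal T_i\in\Gamma$ have kernel $P$ and reward $(\langle u_i,\psi\rangle+\tau\eta r)/2$. For $\pi\in\Pi_0$ and $\|z\|\le2$, define
$$F_i(\pi,z)=\langle f(\mathcal T_i),g(\pi_{\tau z})\rangle,\qquad L_i(\pi,z)=\langle u_i,z\rangle+v(\pi).$$
By Assumption 1,
$$\tfrac2\tau J_{\mathcal T_i}(\pi_{\tau z})=\langle u_i,z\rangle+\eta J_{\mathcal T}(\pi_{\tau z}).$$
The laws of $(s_j,a_j)$ under $\pi$ and $\pi_{\tau z}$ differ by at most $2\kappa\tau(j+1)$ in $\|\cdot\|_1$. Since $(1-\gamma)\sum_j\gamma^j(j+1)=H$, we get $|J_{\mathcal T}(\pi_{\tau z})-J_{\mathcal T}(\pi)|\le2H\kappa\tau=\delta/32$. Also $\zeta>\eta\delta/16+2\epsilon/\tau$. Order preservation therefore gives
$$L_i(\pi,z)\ge L_i(\pi',z')+\zeta\ \Longrightarrow\ F_i(\pi,z)>F_i(\pi',z').\tag{4}$$

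For $|x|\le3/2$, define
$$\varphi_i(x)=\sup\{F_i(\pi^\circ,yu_i):-3/2\le y\le x\}.$$
This function is nondecreasing. It is finite, because (4) bounds it by $F_i(\pi^\circ,2u_i)$. Whenever $L=L_i(\pi,z)$ satisfies $|L|\le5/4$, (4) yields
$$\varphi_i(L-\zeta)\le F_i(\pi,z)<\varphi_i(L+\zeta).\tag{5}$$
Put $W_i(x)=\varphi_i(x)-\varphi_i(-x)$. Taking $L=0$ in (5) shows that $W_i(x)>0$ for $x\ge\zeta$.

**Step 3: One link increases in the interior.** The matrix
$$M_{ij}=F_i(\pi^\circ,u_j)-F_i(\pi^\circ,-u_j),\qquad0\le i,j\le d,$$
has rank at most $d$. A strictly diagonally dominant matrix is nonsingular, so some row $i$ has $|M_{ii}|\le\sum_{j\ne i}|M_{ij}|$. By (5), $M_{ii}\ge W_i(1-\zeta)$, and $|M_{ij}|\le W_i(1-\Delta+\zeta)$ for $j\ne i$. Fix this $i$ and drop the index. With $W_*=W(1-\Delta+\zeta)>0$, we have
$$W(1-\zeta)\le dW_*.\tag{6}$$

**Step 4: The smoothed link is almost linear.** For $|v|\le1/\Lambda$, let $\Phi(v)=\mathbb E\,\varphi(\langle u,Z\rangle+v)$. The function $h$ is $C^2$ because $q\ge3$. Integration by parts gives
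$$\Phi'(v)=c_0\int h(x-v)\,d\varphi(x),\qquad\Phi''(v)=-c_0\int h'(x-v)\,d\varphi(x).$$

Let $b=\Delta/8$. Considering separately the cases $R^2-y^2\ge b$ and $R^2-y^2<b$, we find
$$|h'(y)|\le\frac{2q}{b}\big(h(y)+b^q\big)\qquad(|y|\le R).$$
The support of $h(\cdot-v)$ lies inside $(-1+\zeta,1-\zeta)$, so its $d\varphi$-mass is at most $dW_*$ by (6).

If $|x|\le1-\Delta+\zeta$, then $|x-v|\le1-3\Delta/4$, and so $R^2-(x-v)^2\ge R\Delta/2\ge3b$. This closed interval has mass at least $W_*$. Hence
$$\int h(x-v)\,d\varphi(x)\ge3^qb^qW_*\ge d\,b^qW_*.$$
These estimates give $\Phi'>0$ and $|\Phi''|\le(4q/b)\Phi'=\Lambda\Phi'$. Thus $|\Phi'(v)/\Phi'(0)-1|\le e^{\Lambda|v|}-1\le2\Lambda|v|$. Integrating,
$$\left|\frac{\Phi(v)-\Phi(0)}{\Phi'(0)}-v\right|\le\Lambda v^2\qquad(|v|\le1/\Lambda).\tag{7}$$

**Step 5: Reading off the value.** Apply (5) at $z=\hat Z$ and take expectations. This gives
$$\Phi(v(\pi)-2\zeta)\le\langle f(\mathcal T_i),\hat g(\pi)\rangle\le\Phi(v(\pi)+2\zeta).$$
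Since $|v(\pi)|+2\zeta\le9\eta/4\le1/\Lambda$, (7) implies
$$\left|\frac{\langle f(\mathcal T_i),\hat g(\pi)\rangle-\Phi(0)}{\eta\,\Phi'(0)}-\big(J_{\mathcal T}(\pi)-J_{\mathcal T}(\pi^\circ)\big)\right|\le\frac{2\zeta}{\eta}+\frac{81}{16}\Lambda\eta=\frac{113}{128}\delta.$$
Neither $i$ nor $\Phi$ depends on $\pi$, so this is the required affine approximation of $J_{\mathcal T}$. ∎

### B.2. Characterization of exact embedding

Let $\nu^\pi_P$ be the normalized discounted state occupancy, and let $\mu^\pi_P(s,a)=\nu^\pi_P(s)\pi(a|s)$. Then $J_{(P,r)}(\pi)=\langle r,\mu_P^\pi\rangle$ and $\nu_P^\pi(s)\ge(1-\gamma)\rho(s)>0$.

The Bellman flow equations define an affine space $\mathcal E_P$ of dimension $S(A-1)$. The map $\pi\mapsto\mu^\pi_P$ is a homeomorphism from the fully supported policies onto the positive vectors in $\mathcal E_P$. Its inverse is $\pi(a|s)=\mu(s,a)/\sum_{a'}\mu(s,a')$ (Puterman, 1994, Section 6.9).

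**Lemma 1.** *We have $\nu^\pi_P(s)=N_s(\pi)/D_P(\pi)$, where $N_s$ is a nonzero polynomial that does not involve the block $\pi(\cdot|s)$. Consequently,*
$$J_{(P,r)}=N_r/D_P,\qquad N_r=\sum_{s,a}r(s,a)\pi(a|s)N_s.$$
*Both $N_r$ and $D_P$ are affine in each block.*

*Proof.* Apply Cramer's rule to $\nu^\top(I-\gamma P_\pi)=(1-\gamma)\rho^\top$. The numerator $N_s$ is the determinant obtained by replacing row $s$ with $(1-\gamma)\rho^\top$. Each row $s'$ of $I-\gamma P_\pi$ is an affine function of $\pi(\cdot|s')$ alone. Finally, $N_s\ne0$ because $\nu(s)>0$. ∎

*Proof of Theorem 2.* Under (b), every return lies in the span of finitely many monomials divided by finitely many $\bar D_P$. This gives (c), which implies (a).

Assume (a), with dimension $d$. Shrink $\Pi$ to an open ball of fully supported policies. Among the functions $\langle w,g(\cdot)\rangle$, those that agree on $\Pi$ with a rational function form a finite-dimensional space. Let $E\ne0$ be a common denominator for this space. We show that every irreducible factor $Q$ of every $D_P$ divides $E$. Since $\deg D_P\le S$, this implies (b).

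Fix $P$ and $Q$. The polynomial $Q$ involves some block $\pi(\cdot|s)$, so it does not divide $N_s$. Now $N_s=N_r$ when $r$ is the indicator of $s$. Hence the rewards with $Q\mid N_r$ form a proper linear subspace. Because $\dim\mathcal E_P\ge2$, we can choose rewards $r_0,\dots,r_d$ outside this subspace whose functionals $\ell_j=\langle r_j,\cdot\rangle$ are pairwise linearly independent on the direction space of $\mathcal E_P$.

Regard the score $F_j=\langle f(P,r_j),g(\cdot)\rangle$ as a function on the connected open set $\Omega=\{\mu_P^\pi:\pi\in\Pi\}\subset\mathcal E_P$. For each $x$ in the open interval $\ell_j(\Omega)$, let $\varphi_j(x)$ be the value of $F_j$ at one chosen point with $\ell_j=x$. Order preservation makes $\varphi_j$ strictly increasing and gives
$$\varphi_j(x-)\le F_j(\mu)\le\varphi_j(x+)\quad\text{whenever }\ell_j(\mu)=x.\tag{8}$$
So $F_j=\varphi_j\circ\ell_j$ outside countably many hyperplanes.

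The $d+1$ scores satisfy a nontrivial relation $\sum_ja_jF_j=0$. Relabel them so that $a_0\ne0$. For each $j\ge1$, choose a direction $v_j$ of $\mathcal E_P$ with $\ell_j(v_j)=0$ and $\ell_0(v_j)=1$. Apply $\partial_{v_1}\cdots\partial_{v_d}$ to the relation in the sense of distributions. All terms with $j\ge1$ vanish, leaving $\varphi_0^{(d)}=0$. Thus $\varphi_0$ equals a polynomial almost everywhere, and hence everywhere by monotonicity. Its degree $q$ is at least one.

By (8), on all of $\Pi$ we have
$$F_0=\varphi_0(N_{r_0}/D_P)=\frac{aN_{r_0}^q+D_PG}{D_P^q}$$
for some $a\ne0$ and some polynomial $G$. The prime $Q$ divides the denominator but not the numerator. Since $EF_0$ is a polynomial, $Q$ divides $E$. ∎

### B.3. Optimal dimension

We use three standard facts.

**(F1) Non-stationary phase** (Hörmander, 1983, Theorem 7.7.1). Consider amplitudes $a$ supported in a fixed compact subset of an open set, and real phases $\phi$ on that set. If both are uniformly bounded in $C^{j+1}$ and $\|\nabla\phi\|\ge c$, then $|\int ae^{\mathrm i\lambda\phi}|\le C\lambda^{-j}$ for all $\lambda>0$.

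**(F2) Two-constants theorem**, applied to a slit disc (Ransford, 1995, Section 4.3). There is an absolute $\omega\in(0,1)$ with the following property. Let $G$ be holomorphic near $\{|y|\le2y_0\}$ and bounded by $B$ on this disc. If $|G|\le\sigma B$ on $[-y_0,y_0]$ with $\sigma\le1$, then $|G|\le\sigma^\omega B$ on $\{|y|\le y_0\}$.

**(F3) Growth of the Hilbert function** (Cox et al., 2015, Chapter 9). If a rational map $\mathbf c$ has a Jacobian of generic rank $m$, the Zariski closure of its image has dimension $m$. Hence the functions $Q\circ\mathbf c$ with $\deg Q\le L$ span a space of dimension $O(L^m)$.

**Lemma 2.** *If $k\ge1$, there is $\Pi_0\subset\Pi$ satisfying Assumption 1 with $n=2$ such that every $d$-dimensional $\delta$-value-preserving map on $\Pi_0$ has $\delta\ge\exp(-Cd^{1/k})$.*

*Proof.* **Step 1: A slice with a moving pole.** Choose a frame and a $k\times k$ minor of (2) that is not identically zero. This minor and $\xi$ are nonzero rational functions. So both are nonzero at some $(\theta^\circ,\pi^\circ)$ in the interior of $[0,1]^p\times\Pi$. Freeze the parameters that do not index columns of the minor, and let the others range over a small cube $\Theta\subset\mathbb R^k$ around $\theta^\circ$. Define
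$$\Pi_0=\Big\{\pi^\circ+ye_0+\sum_{i=1}^lx_ie_i:\ |y|\le y_0,\ x\in X\Big\},$$
where $X$ is a closed ball around $0$. For small $X$ and $y_0$, two untouched actions in each state serve as reserved actions, so Assumption 1 holds.

Take as reward the indicator of the state $s_0$ in which $e_0$ acts. By Lemma 1, the return is
$$J_\theta(x,y)=\frac{\beta(\theta,x)}{1-y\,\xi(\theta,x)}.$$
Here $\beta=\nu(s_0)\in[c,1]$ and $\xi$ are evaluated at $y=0$. Shrink the sets so that $c\le|\xi|\le1/(4y_0)$ on $\Theta\times X$.

**Step 2: Almost orthogonal waves.** Let $\Psi_\theta(a,x)=a\,\xi(\theta,x)$. At $(a,x)=(1,0)$ and $\theta=\theta^\circ$, the $\theta$-Jacobian of $\nabla_{(a,x)}\Psi_\theta$ consists of the chosen columns of (2), so it is injective. By continuity, we can shrink $\Theta$ and choose a neighborhood $U\subset(0,2)\times X$ of $(1,0)$ on which
$$\|\nabla\Psi_\theta-\nabla\Psi_{\theta'}\|\ge c\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).$$

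Fix a smooth $\chi\ge0$ with compact support in $U$ and integral one. Put $E_\theta=\beta\xi e^{\mathrm i\lambda\Psi_\theta}$. The phases $(\Psi_\theta-\Psi_{\theta'})/\|\theta-\theta'\|$ are uniformly bounded in every $C^j$ norm. Using (F1) for $\theta\ne\theta'$, we get
$$\int\chi|E_\theta|^2\ge c,\qquad\Big|\int\chi E_\theta\overline{E_{\theta'}}\Big|\le C(\lambda\|\theta-\theta'\|)^{-k-1}.$$

Let $K=\lceil(d+1)^{1/k}\rceil$, and choose a grid of $K^k$ points $\theta_j\in\Theta$ with spacing $c/K$. The series $\sum_{z\in\mathbb Z^k\setminus\{0\}}\|z\|^{-k-1}$ converges. So if $\lambda=C_1K$ with $C_1$ a large constant, the absolute off-diagonal entries in each row of this Gram matrix sum to at most half the diagonal entry. Its eigenvalues are then bounded below by a positive constant. Therefore
$$\sup_U\Big|\sum_jb_jE_{\theta_j}\Big|\ge c\quad\text{for every unit vector }b.\tag{9}$$

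**Step 3: Low dimension forces cancellation.** We may assume $\delta\le1/2$. The $K^k>d$ weight vectors $w_j$ of the grid tasks are linearly dependent. Choose a unit vector $b$ with $\sum_jb_jw_j=0$, and define
$$G_x(y)=\sum_jb_j\big(J_{\theta_j}(x,y)-J_{\theta_j}(x,0)\big)=\sum_{i\ge1}M_i(x)y^i,$$
where $M_i(x)=\sum_jb_j\beta(\theta_j,x)\xi(\theta_j,x)^i$.

Value preservation gives $|G_x|\le2\delta\|b\|_1$ on $[-y_0,y_0]$. On the complex disc $|y|\le2y_0$ we have $|y\xi|\le1/2$, so $|G_x|\le\|b\|_1$. By (F2), Cauchy's estimate and $\|b\|_1\le K^{k/2}$,
$$|M_i(x)|\le K^{k/2}(2\delta)^\omega y_0^{-i}.$$
Consequently, on $U$,
$$\Big|\sum_jb_jE_{\theta_j}\Big|=\Big|\sum_{i\ge0}\frac{(\mathrm i\lambda a)^i}{i!}M_{i+1}(x)\Big|\le K^{k/2}(2\delta)^\omega y_0^{-1}e^{2C_1K/y_0}.$$
Comparing with (9) gives $\delta\ge e^{-CK}$. Since $K\le3d^{1/k}$, the lemma follows. ∎

*Proof of Theorem 3(a).* The lower bound is trivial for $k=0$, so let $k\ge1$. Take $\delta=\exp(-C_2d^{1/k})$, with $C_2$ large enough that $\delta$ is admissible in Theorem 1 and smaller than the bound in Lemma 2. The conclusion of Theorem 1 then fails, so its condition on $\epsilon$ must fail. Since $\Lambda=O(d^3)$ for $n=2$, every $d$-dimensional $\epsilon$-order-preserving embedding on $\Pi$ satisfies
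$$\epsilon\ge\exp(-Cd^{1/k}).\tag{10}$$
This is the lower bound.

For the upper bound, compactness gives $B>1$ with $1/B\le\bar D_\theta(\pi)\le B$ for all $\theta$ and all policies. Write $J_{\mathcal T}=\bar N_{\mathcal T}/\bar D_\theta$, so that $|\bar N_{\mathcal T}|\le B$. The truncated geometric series
$$\frac{\bar N_{\mathcal T}(\pi)}{B}\sum_{j=0}^L\Big(1-\frac{\bar D_\theta(\pi)}B\Big)^j$$
is within $(1-B^{-2})^{L+1}$ of $J_{\mathcal T}(\pi)$.

By Lemma 1, the first factor is an inner product of task features and policy features in dimension $A^S$. The sum is a polynomial of degree at most $L$ in the coefficient vector of $\bar D_\theta$. By (F3), it is such an inner product in dimension $O(L^m)$. Taking tensor products and $L=O(\log(1/\delta))$ gives
$$d_{\rm val}(\Pi,\delta)\le C\log^m(1/\delta)\qquad(0<\delta\le1/2).\tag{11}$$
The features are continuous and work for all policies. Now take $\delta=\epsilon/2$. ∎

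*Proof of (b).* For fixed $\pi$, the functions differentiated in (2) are smooth functions of the coefficient vector of $\bar D_\theta$. The chain rule gives $k\le m\le p$. Since $A\ge4$, every single move is a frame. So if $k=0$, then $\partial_e\log D_\theta$ is independent of $\theta$ for every move $e$. Moves span all policy directions and $\bar D_\theta(\pi^u)=1$. Hence $\bar D_\theta$ is independent of $\theta$, and $m=0$. ∎

*Proof of (c).* We first construct one family with $k=p=S(A-3)$. In state $s$, let action $a$ stay in place with probability $\theta_{s,a}$ and otherwise jump to a uniformly random state. Set $\theta_{s,a}=0$ for $a>A-3$. Write $w_s=\sum_a\theta_{s,a}\pi(a|s)$. The matrix determinant lemma gives
$$D_\theta(\pi)=\frac{1-\gamma}{S}\sum_s\prod_{s'\ne s}(1-\gamma w_{s'}).$$
Let $G(w)=-\log D_\theta(\pi)$. Its partial derivatives at $w=0$ are
$$G_1=\frac{\gamma(S-1)}S,\qquad G_{11}=\frac{\gamma^2(S-1)^2}{S^2},\qquad G_{1s}=\frac{\gamma^2}{S^2}\quad(s\ne1),$$
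and all of them are nonzero.

Use the frame of all moves from action $A-2$ to an action $a\le A-3$, with $e_0$ corresponding to $(s,a)=(1,1)$. At the policy that always plays $A-2$, we have $w=0$ for every $\theta$. The functions differentiated in (2) are then $\theta_{1,1}G_1$ and $\theta_{1,1}\theta_{s,a}G_{1s}$ for $(s,a)\ne(1,1)$. Their Jacobian is triangular, and it is nonsingular when all parameters equal $1/2$. Freezing some parameters at $1/2$ gives an example for each smaller $p$.

The admissible tuples $(P_0,B_1,\dots,B_p)$ form a convex body in an affine space. At the above frame, parameter and policy, some $p\times p$ minor of (2) is a rational function of the tuple that is nonzero at our example. It is therefore nonzero almost everywhere. ∎

### B.4. Misranking probability

**Lemma 3.** *In the setting of Section 6.2, $\pi^*_{\mathcal T}$ has a bounded density, which is bounded below by a positive constant near $\pi^u$. For any fixed kernel and any $A\ge2$, the entropy-regularized optimal policies cover a neighborhood of $\pi^u$.*

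*Proof.* The soft Bellman operator is a contraction. So each reward corresponds to exactly one pair $(\pi,V)$ with
$$r(s,a)=\alpha\log\pi(a|s)+V(s)-\gamma\sum_{s'}P(s'|s,a)V(s'),$$
and this $\pi$ is $\pi^*_{\mathcal T}$.

The smooth map $(\pi,V)\mapsto r$ has a nonsingular Jacobian. Indeed, suppose that a variation $(\dot\pi,\dot V)$ gives $\dot r=0$. Averaging over $a\sim\pi(\cdot|s)$ gives $(I-\gamma P_\pi)\dot V=0$. So $\dot V=0$, and then $\dot\pi=0$.

For $|r|\le1$, $V$ is uniformly bounded and $\pi$ is uniformly bounded away from zero. By change of variables, the density of $(\theta,\pi,V)$ lies between two positive constants on its bounded support. For every kernel, the pair $\pi=\pi^u$, $V\equiv H\alpha\log A$ gives $r=0$. Hence a fixed neighborhood of this pair gives $|r|\le1$ for all kernels. Integrating out $\theta$ and $V$ proves the density claims. ∎

*Proof of Theorem 4.* **Lower bound.** Let $f_r,f_\pi$ have failure probability $e$. Take $\Pi$ to be a cube around $\pi^u$ on which the density in Lemma 3 is bounded below. Partition the task cube and $\Pi$ into boxes by cutting each side into $K$ equal parts. Each box has probability at least $cK^{-M}$, where $M=p+SA$.

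For each task box, sample a representative task conditioned on lying in that box. For each policy box, sample a representative task conditioned on its optimal policy lying in that box. Make all samples independent. Consider the ordered triples consisting of one task box and two distinct policy boxes. The expected number of such triples whose representatives violate (1) is at most $e\,c^{-3}K^{3M}$.

If this number is less than one, some choice of representatives has no violation. Give each task the value of $f_r$ at its representative, and give each policy the value of $f_\pi$ at its representative. The return is Lipschitz in $(\theta,r,\pi)$, so these maps are $(C/K)$-order-preserving on $\Pi$. For $K=\lceil\exp(C_3d^{1/k})\rceil$ with $C_3$ large, this contradicts (10). Hence $e\ge c^3K^{-3M}\ge\exp(-Cd^{1/k})$.

**Upper bound.** For large $d$, (11) gives a continuous $\delta$-value-preserving embedding of all policies, with $\delta=\exp(-cd^{1/m})$. Put $f_r(\mathcal T)=w_{\mathcal T}$ and $f_\pi(\mathcal T)=g(\pi^*_{\mathcal T})$.

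Let $\mu_1,\mu_2$ be the occupancy measures of $\pi^*_{\mathcal T_1},\pi^*_{\mathcal T_2}$ under the kernel of $\mathcal T_0$. A failure of (1) requires $|\langle r_0,\mu_1-\mu_2\rangle|\le2\delta$. Given $\theta_0,\mathcal T_1,\mathcal T_2$, the reward $r_0$ has a bounded density on a cube, so this event has probability at most $C\delta/\|\mu_1-\mu_2\|$.

State occupancies are bounded below, so $\|\pi^*_{\mathcal T_1}-\pi^*_{\mathcal T_2}\|\le C\|\mu_1-\mu_2\|$. By Lemma 3, the two policies are within $\sqrt\delta$ of each other with probability at most $C\sqrt\delta$. The total failure probability is therefore at most $C\sqrt\delta$. Enlarging $C$ covers small $d$. ∎

### B.5. Deterministic optimal policies

*Proof of Proposition 1.* The states are the pairs $(i,b)\in\{1,\dots,n\}\times\{0,1\}$ and two absorbing states, *win* and *lose*. The reward is the indicator of *win*. Let $\gamma=1-1/(2n)$, so that $\gamma^n\ge1/2$. Let $\rho$ have full support, with mass $0.9$ on $(1,0)$. There are two kinds of tasks, indexed by $x,y\in\{0,1\}^n$.

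- In task $\mathcal U_x$, action $x_i$ leads from $(i,b)$ to $(i+1,b)$, or to *win* if $i=n$. The other action leads to *lose*. An optimal policy $\pi_x$ must play $x_i$ in both states of layer $i$.
- In task $\mathcal V_y$, action $a$ leads from $(i,b)$ to $(i+1,b\oplus ay_i)$, where $(n+1,1)$ means *win* and $(n+1,0)$ means *lose*.

Then $J_{\mathcal V_y}(\pi_x)\ge0.45$ if $\langle x,y\rangle$ is odd, and $J_{\mathcal V_y}(\pi_x)\le0.1$ otherwise. For a $\frac13$-order-preserving embedding, each $y$ therefore has a threshold $b_y$ such that $b_y-\langle f(\mathcal V_y),g(\pi_x)\rangle$ has sign $(-1)^{\langle x,y\rangle}$ for all $x$. This matrix has rank at most $d+1$. Forster (2002) proved that every real matrix with this sign pattern has rank at least $2^{n/2}$. ∎
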